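\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Sharp Conditions for Loop Reduction by Spike Timing-Dependent Plasticity in Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that antisymmetric Spike Timing-Dependent Plasticity (STDP) strictly reduces the loopiness of every non-symmetric, noise-driven linear network that is dissipative, meaning that the symmetric part of its connectivity matrix has all eigenvalues below the leak rate. The result holds for every network size, every STDP time constant, and more generally every learning window with a nonnegative sine transform. Kozloski and Cecchi argued for such a decrease with an infinitely long window in every stable network. We show that this fails, even with purely excitatory weights, and that our dissipativity threshold and our condition on the window are both sharp. We further determine all spectral measures of loopiness that STDP reduces: $\trace\varphi(A)$ is nonincreasing in all dissipative networks if and only if $\im\varphi'(z)\ge0$ whenever $\im z>0$ and $\re z<1$. The decrease of each such measure follows from one exact identity, by which STDP lowers the phase of the network's characteristic determinant at every frequency.
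\end{abstract}

\maketitle

\section{Introduction}

A synapse in a recurrent circuit belongs to many loops, and most of them run through neurons whose activity it cannot sense. STDP changes its weight using only the order in which its own two neurons fire \cite{MARKRAM}. For a reciprocally connected pair the outcome is well understood: one direction gains at the expense of the other \cite{ABBOTT}. Longer loops are harder to treat, because the timing of two neurons depends on every path that reaches either of them.

Kozloski and Cecchi \cite{KC} introduced a loopiness energy that sums over loops of all lengths, and proposed that STDP decreases it in a linear network driven by noise. They reported numerical support for random weights, and gave an argument intended for all stable networks in the limit of an infinite STDP time constant. That argument settles the weight penalty in the energy. For the loop term it is valid when the connectivity matrix is normal, or when the covariance is replaced by the identity, but not in general (Section~\ref{sec:sharp}). Later theories have treated recurrent STDP through averaged Poisson dynamics \cite{GILSON}, pairwise interactions \cite{BABADI}, and a closure at two-synapse motifs \cite{OCKER}. Ravid Tannenbaum and Burak \cite{RTB} expanded the drift exactly in motifs of all orders. To our knowledge, none of these works determines the sign of the effect on the full sum over loops. Here we ask for which networks, which learning windows, and which ways of counting loops that sign is negative.

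Consider first what can go wrong. Suppose that a source reaches a target both directly and through a long chain. Because of the shortcut, the target tends to respond before the neurons of the chain that project to it. STDP then strengthens synapses from the target back into the chain, and each of these closes a loop. We find that this mechanism can dominate in a stable network, but only if the network transiently amplifies some pattern of activity. In all other networks loopiness decreases, however far from normal the connectivity may be.

This paper proves these statements and classifies the measures of loopiness to which they apply. We keep the model of \cite{KC}: linear dynamics, uncorrelated inputs, slow learning, and an additive rule without weight bounds. No further approximation is made. Proofs are given in the Appendix.

\section{Results}

\subsection{A proof that STDP reduces loopiness in every dissipative network}

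Let $A$ be a real $n\times n$ matrix, with $A_{ij}$ the weight from neuron $j$ to neuron $i$. Write
\[
M=I-A,\qquad A_s=\tfrac12(A+A^T),\qquad H=I-A_s,\qquad K=A-A^T .
\]
The activity obeys $dx/dt=-Mx+\xi$, where the components of $\xi$ are independent white noises of unit intensity. The network is \emph{stable} if every eigenvalue of $A$ has real part less than $1$. Its stationary correlator $C(t)=\langle x(t)x(0)^T\rangle$ is then
\begin{equation}\label{eq:C}
C(t)=e^{-Mt}C_0\quad(t\ge0),\qquad C(-t)=C(t)^T,\qquad
C_0=\int_0^\infty e^{-Mt}e^{-M^Tt}\,dt,
\end{equation}
and $MC_0+C_0M^T=I$. The network is \emph{dissipative} if $\lambda_{\max}(A_s)<1$, that is, if $H$ is positive definite. Equivalently, $d|x|^2/dt<0$ for all $x\ne0$ in the absence of input. Dissipative networks are stable. We allow weights of either sign and any diagonal.

A \emph{window} is a real odd function $S$ that is either integrable or equal to $\sgn t$. Positive $t$ means that the postsynaptic neuron lags. The weights evolve on a slow time scale according to
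\begin{equation}\label{eq:rule}
\dot A=F(A)=\int_{-\infty}^{\infty}S(t)C(t)\,dt=\int_0^\infty S(t)\left[C(t)-C(t)^T\right]dt .
\end{equation}
A dot always denotes the derivative along this flow. The matrix $F$ is antisymmetric, so $A_s$ is conserved and a dissipative network stays dissipative. Symmetric networks are fixed points. The usual exponential window is $S_\tau(t)=\sgn(t)e^{-|t|/\tau}$. It gives the update (A14) of \cite{KC} up to a positive factor, and the analysis there takes $\tau=\infty$.

Put $\hat S(\omega)=\int_0^\infty S(t)\sin\omega t\,dt$, with $\hat S(\omega)=1/\omega$ for $S=\sgn$. We call a nonzero window \emph{admissible} if $\hat S(\omega)\ge0$ for all $\omega>0$. Every $S_\tau$ with $0<\tau\le\infty$ is admissible, since $\hat S_\tau=\omega/(\omega^2+\tau^{-2})$. So is every nonzero window that is nonnegative and nonincreasing for $t>0$: an integrable one is a positive mixture of boxes, and $\int_0^T\sin\omega t\,dt\ge0$.

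The loopiness and the total topological loopiness of \cite{KC} are
\begin{equation}\label{eq:E}
\E_l=\sum_{k\ge1}\frac1k\trace[A^k]=-\log\det M,\qquad
\E=\E_l-\tfrac12\trace[AA^T].
\end{equation}
The series converges when the spectral radius is below $1$, which includes all stable networks with nonnegative weights. In other stable networks we use the determinant as the definition. We also follow the phase of the characteristic determinant $\det(M+i\nu)$,
\[
\theta_\nu=\sum_{j=1}^n\arg(1-\lambda_j+i\nu),\qquad \nu>0,
\]
where the $\lambda_j$ are the eigenvalues of $A$ and each argument lies in $(-\pi/2,\pi/2)$. Finally, let
\begin{gather}
m(\omega)=\frac2\pi\,\omega\hat S(\omega),\qquad G_\omega=(M+i\omega)^{-1},\qquad
B_{\nu\omega}=G_\nu G_\omega K\,G_\omega^TG_\nu^T,\notag\\
\Lambda(\nu)=\int_0^\infty m(\omega)\,\trace\left[B_{\nu\omega}^*HB_{\nu\omega}\right]d\omega .\label{eq:Lambda}
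\end{gather}
Here $^T$ is the transpose and $^*$ the conjugate transpose. We write $\|\cdot\|$ for the Frobenius norm.

\begin{theorem}\label{thm:main}
For every stable network and every window,
\begin{equation}\label{eq:rates}
\dot\theta_\nu=-\nu\Lambda(\nu),\qquad
\dot\E_l=-\frac2\pi\int_0^\infty\Lambda(\nu)\,d\nu,\qquad
\dot\E=\dot\E_l-\frac12\int_0^\infty m(\omega)\|G_\omega-G_\omega^T\|^2d\omega .
\end{equation}
Suppose in addition that $A\ne A^T$ and that one of the following holds:
\begin{itemize}
\item[(a)] the network is dissipative and the window is admissible;
\item[(b)] the window is $S_\tau$ with $\tau<\infty$, and $\lambda_{\max}(A_s+\frac i2K)<1+1/\tau$.
\end{itemize}
Then $\Lambda(\nu)>0$ for all $\nu\ge0$. Consequently $\dot\theta_\nu<0$ at every frequency $\nu>0$, and
\[
\dot\E<\dot\E_l<0 .
\]
\end{theorem}

The loop term therefore decreases without help from the weight penalty. Case (a) persists along the whole trajectory. Case (b) shows that in any given stable network the decrease holds once the window is short enough.

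These conditions cover the usual random ensembles (see Methods). If the weights are independent and identically distributed nonnegative variables of mean $\mu$ and finite fourth moment, divided by $n$, then (a) holds with probability tending to one for every $\mu<1$. For $\mu>1$ such networks are unstable. If the weights are independent centered Gaussians of variance $g^2/n$, then with probability tending to one, (a) holds for $g<1/\sqrt2$, and (b) holds for all $g<1$ and $\tau\le1$.

\subsection{Which measures of loopiness STDP reduces}

The factor $1/k$ in Eq.~\eqref{eq:E} is only one way of weighing loops of different lengths. A general choice has the form $\E_\varphi=\trace\varphi(A)$, where the $k$th Taylor coefficient of $\varphi$ is the weight given to closed paths of length $k$. We can say exactly which choices lead to a decreasing measure.

\begin{theorem}\label{thm:class}
Fix an admissible window. Let $\varphi$ be holomorphic on $\re z<1$ and real for real $z$. Then $\dot\E_\varphi\le0$ in all dissipative networks of all sizes if and only if
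\begin{equation}\label{eq:typ}
\im\varphi'(z)\ge0\quad\text{whenever }\im z>0\text{ and }\re z<1 .
\end{equation}
The equivalence remains true if only networks with zero diagonal are considered. If \eqref{eq:typ} holds and $\varphi$ is not affine, then $\dot\E_\varphi<0$ in every stable non-symmetric network satisfying (a) or (b).
\end{theorem}

Condition \eqref{eq:typ} says that $\varphi'$ is typically real, in the terminology of Rogosinski \cite{ROG}. It does not depend on the window.

For example, consider $\sum_k k^p\trace[A^k]$, with $\varphi$ continued analytically. This measure satisfies \eqref{eq:typ} exactly when $p\le0$. For $p=0$ we have $\varphi'(z)=(1-z)^{-2}$, whose argument lies in $(0,\pi)$. For $p<0$, the sequence $k^p$ is a positive mixture of the sequences $r^k$ with $0<r<1$, so $\varphi'$ is a positive mixture of the functions $r(1-rz)^{-2}$. For $p>0$, $\varphi'(z)$ is asymptotic to a positive multiple of $(1-z)^{-p-2}$ at $z=1$, which violates \eqref{eq:typ}. The loopiness $\E_l$ is the case $p=-1$. Thus STDP reduces even the undiscounted total weight of closed paths, but no positive power of the length can be added. Similarly, $\trace[A^2]$ satisfies \eqref{eq:typ}, while $\trace[A^k]$ fails it for each $k\ge3$.

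\subsection{Standard STDP can form loops in a stable excitatory network}\label{sec:sharp}

We next examine whether the hypotheses in (a) are needed. Call a network \emph{strictly excitatory} if its diagonal is zero and all its other entries are positive. In such a network a small update does not change the sign of any weight.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] If $\hat S(\omega)<0$ for some $\omega>0$, there is a dissipative network with zero diagonal in which $\dot\E_l>0$ and $\dot\E>0$.
\item[(ii)] For every nonzero window that is nonnegative for $t>0$, and in particular for every $S_\tau$ with $0<\tau\le\infty$, there is a stable, strictly excitatory network in which $\dot\E_l>0$ and $\dot\E>0$.
\item[(iii)] For every $\varepsilon>0$ there is a stable, strictly excitatory network of $32$ neurons with $\lambda_{\max}(A_s)<1+\varepsilon$ in which $\dot\E_l>0$ and $\dot\E>0$ under $S_\tau$, for $\tau=\infty$ and for all sufficiently large finite $\tau$.
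\end{itemize}
\end{theorem}

By (i), admissibility is exactly the condition on the window that Theorem~\ref{thm:main}(a) requires. By (iii), the threshold $\lambda_{\max}(A_s)<1$ cannot be raised for $\tau=\infty$, nor uniformly over finite $\tau$.

Parts (ii) and (iii) contradict the conclusion drawn for general stable networks in Appendix A2 of \cite{KC}. The discrepancy lies in Eq.~(A23) there. With $\tau=\infty$, $P=M^{-1}$ and $Q=P^T-P$, one has $F=PC_0-C_0P^T$, and hence
\[
-\dot\E_l=\tfrac12\trace[QQ^TC_0]+\tfrac12\trace[(P^TP-PP^T)C_0].
\]
Only the first term is retained in that equation. The second vanishes if $A$ is normal or $C_0$ is a multiple of the identity. In general it can be negative and can outweigh the first.

\subsection{Long-term effects of standard and reverse STDP}

Because dissipativity is conserved, the weights can be followed for all learning times $s$. Let $\kappa(r)=2\int_0^\infty m(\omega)(r+\omega)^{-4}d\omega$, which is positive for an admissible window, and let $\|\cdot\|_{\rm op}$ be the operator norm.

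\begin{theorem}\label{thm:long}
Let the window be admissible, and let $A(0)$ be dissipative and not symmetric.
\begin{itemize}
\item[(i)] The solution of Eq.~\eqref{eq:rule} exists and is dissipative for all $s\ge0$. Both $\E_l$ and $\E$ decrease strictly to $-\infty$.
\item[(ii)] If all weights are nonnegative for $0\le s\le T$, then
\[
T\le\frac1{\kappa(3)}\log\frac{\|A(0)+A(0)^T\|}{\|A(0)-A(0)^T\|}.
\]
\item[(iii)] Under the reversed window $-S$, the solution exists for all $s\ge0$ and
\[
\|A(s)-A_s\|\le e^{-\kappa(r)s}\|A(0)-A_s\|,\qquad r=\|H\|_{\rm op}+\tfrac12\|K(0)\|,
\]
where $A_s$ is the conserved symmetric part. Every $\E_\varphi$ with $\varphi$ non-affine and satisfying \eqref{eq:typ} increases strictly to its value at $A_s$.
\end{itemize}
\end{theorem}

Standard STDP thus drives some excitatory synapse to zero within a time that is logarithmic in the initial relative asymmetry, with a constant independent of $n$. Reverse STDP leads to the unique network of greatest loopiness among those with the given symmetric part. For $\E_l$, this extremal property of $A_s$ is the Ostrowski--Taussky inequality $\det M\ge\det H$ \cite{HJ}.

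\section{Discussion}

Our results support the proposal of \cite{KC} that a local timing rule controls a global count of loops, and they identify its range of validity in the linear model. Stability alone is not enough, whereas the absence of transient amplification is. Within that range the shape of the window matters only through the sign of its sine transform. The temporal structure of the input matters little. If the inputs are uncorrelated and share a bounded positive power spectrum, that spectrum simply multiplies $m(\omega)$ in Lemma~\ref{lem:rule}, and the proof of Theorem~\ref{thm:main}(a) is unchanged.

The classification also bears on how the proposal should be tested. The prediction concerns sums over loops of many lengths. An increase in the weight of loops of one fixed length $k\ge3$ is compatible with it.

We have not shown that the connectivity converges to a feed-forward graph. The additive rule eventually carries weights through zero, and a theory that continues past that point in an excitatory network must include weight bounds. Monotonicity of $\E_l$ does not survive clipping at zero. In a weakly coupled directed ring of three or more neurons, $F$ is to first order a positive multiple of $K$. The ring synapses therefore grow, the absent synapses cannot decrease, and $\E_l$ increases. For a clipped rule our theorems apply until the first weight reaches a bound. Nonlinear neurons, conduction delays and inputs correlated across neurons are also outside their scope.

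\section{Methods}

\subsection{Matrix analysis}

We use the inner product $\langle X,Y\rangle=\trace[X^*Y]$ on complex matrices. Matrix functions are defined by the holomorphic functional calculus. In particular $\dot\E_\varphi=\trace[\varphi'(A)F]$, and a matrix may be substituted into any scalar integral identity that converges uniformly near its spectrum. On the open set of stable matrices, $e^{-Mt}$ decays exponentially and locally uniformly, so $F$ is smooth there.

We use Nevanlinna's representation of Pick functions \cite[Section V.4]{BHATIA} in the following form. Let $h$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $\im h(u)\ge0$ for $\im u>0$. Then
\begin{equation}\label{eq:pick}
h(u)=h_0+h_1u+\int_{[0,\infty)}\left(\frac1{1+\nu^2}-\frac1{u+\nu^2}\right)d\sigma(\nu),
\end{equation}
where $h_0$ is real, $h_1\ge0$, and $\sigma$ is a positive measure with $\int(1+\nu^2)^{-2}d\sigma<\infty$. The integral converges locally uniformly.

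\subsection{Random weights}

Let $A_{ij}=a_{ij}/n$ for $i\ne j$ and $A_{ii}=0$, where the $a_{ij}$ are independent copies of a nonnegative variable with mean $\mu$ and finite fourth moment. By Markov's inequality for the fourth moment, a given row sum of $A$ or of $A_s$ differs from $\mu$ by more than a fixed amount with probability $O(n^{-2})$. Hence all row sums converge to $\mu$ uniformly, in probability. The largest row sum of $A_s$ bounds $\lambda_{\max}(A_s)$ from above, and the smallest row sum of $A$ bounds its Perron eigenvalue from below. This gives dissipativity for $\mu<1$ and instability for $\mu>1$.

If all entries of $A$ are independent centered Gaussians of variance $g^2/n$, its spectral radius is asymptotically at most $g$ \cite{GEMAN}. The matrices $A_s$ and $A_s+\frac i2K$ belong to the Gaussian orthogonal and unitary ensembles, with off-diagonal variances $g^2/2n$ and $g^2/n$. Their largest eigenvalues converge in probability to $\sqrt2\,g$ and $2g$ \cite{AGZ}.

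\appendix

\section{Supplementary Information}

\subsection{The update rule, one frequency at a time}

Throughout, $A$ is stable. Put $V_\omega=G_\omega G_{-\omega}=(M^2+\omega^2)^{-1}$, a real matrix, and define linear maps on matrices by
\[
\cL X=MX+XM^T,\qquad
\cD_\omega X=(M+i\omega)X(M^T+i\omega),\qquad
\cR_\omega X=V_\omega XV_\omega^T .
\]
These maps commute with one another for all values of the frequencies. The maps $\cL$ and $\cR_\omega$ send real matrices to real matrices, and $\cR_\omega=\cD_\omega^{-1}\cD_{-\omega}^{-1}$. Expanding the products gives
\begin{equation}\label{eq:diff}
\cD_\nu-\cD_\omega=i(\nu-\omega)\cL-(\nu^2-\omega^2).
\end{equation}
With $\omega=-\nu$ this yields $\cD_\nu^{-1}-\cD_{-\nu}^{-1}=-2i\nu\cL\cR_\nu$. Therefore, taking imaginary parts entrywise,
\begin{equation}\label{eq:imag}
\im\left(\cD_\nu^{-1}X\right)=-\nu\,\cL\cR_\nu X\qquad\text{for real }X .
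\end{equation}

Writing the STDP drift as a frequency integral is standard \cite{OCKER,RTB}. For odd windows it takes the following form.

\begin{lemma}\label{lem:rule}
For every window, $F=\int_0^\infty m(\omega)\,\cR_\omega K\,d\omega$.
\end{lemma}

\noindent\emph{Proof.} By Eq.~\eqref{eq:C}, $\int e^{-i\omega t}C(t)\,dt=\Sigma_\omega$, where
\[
\Sigma_\omega=G_\omega G_{-\omega}^T=V_\omega(M-i\omega)(M^T+i\omega)V_\omega^T .
\]
Since $M^T-M=K$, we have $\Sigma_\omega-\Sigma_{-\omega}=-2i\omega\cR_\omega K$. Fourier inversion gives
\[
C(t)-C(-t)=\frac i\pi\int_0^\infty\sin(\omega t)(\Sigma_\omega-\Sigma_{-\omega})\,d\omega
=\frac2\pi\int_0^\infty\omega\sin(\omega t)\,\cR_\omega K\,d\omega .
\]
Because $\cR_\omega K=O((1+\omega)^{-4})$, Fubini's theorem proves the lemma for integrable $S$. For $S=\sgn$, apply it to $S_\tau$ and let $\tau\to\infty$. Dominated convergence applies on both sides, since $|S_\tau|\le1$ and $0\le\omega\hat S_\tau\le1$.\done

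\subsection{A trace identity for two frequencies}

Let $Z_\omega=G_\omega-G_\omega^T$. The resolvent identity can be written in either order:
\[
Z_\omega=G_\omega KG_\omega^T=G_\omega^TKG_\omega .
\]
The first form says that $Z_\omega=\cD_\omega^{-1}K$. The second gives $Z_\omega^*=G_{-\omega}^TK^TG_{-\omega}$, and hence, for every complex matrix $X$,
\begin{equation}\label{eq:adj}
\langle Z_\omega,X\rangle=\langle K,\cD_{-\omega}^{-1}X\rangle .
\end{equation}
For non-normal $M$, the map $\cD_{-\omega}^{-1}$ is not the adjoint of $\cD_\omega^{-1}$. Equation~\eqref{eq:adj} says that it nevertheless acts as the adjoint when paired with $K$. This is what replaces normality in the next lemma, the main step of the paper.

\begin{lemma}\label{lem:key}
For all real $\nu$ and $\omega$,
\[
\langle K,\cL\cR_\nu\cR_\omega K\rangle=2\trace\left[B_{\nu\omega}^*HB_{\nu\omega}\right].
\]
\end{lemma}

\noindent\emph{Proof.} Let $\Phi$ be the left side, which is real, and let $B=B_{\nu\omega}=\cD_\nu^{-1}\cD_\omega^{-1}K$. Both $\Phi$ and $B$ are unchanged when $\nu$ and $\omega$ are exchanged. Since $\cD_\nu B=Z_\omega$, Eqs.~\eqref{eq:adj} and \eqref{eq:imag} give
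\[
\im\langle\cD_\nu B,B\rangle=\im\langle K,\cD_\nu^{-1}\cR_\omega K\rangle=-\nu\Phi .
\]
Exchanging the frequencies gives $\im\langle\cD_\omega B,B\rangle=-\omega\Phi$. Subtract the two equations and use Eq.~\eqref{eq:diff}. The inner product is conjugate-linear in its first argument, so
\[
-(\nu-\omega)\re\langle\cL B,B\rangle=-(\nu-\omega)\Phi .
\]
Thus $\Phi=\re\langle\cL B,B\rangle$ for $\nu\ne\omega$, and by continuity also for $\nu=\omega$. The symmetric part of $M$ is $H$, so
\[
\re\langle\cL B,B\rangle=\trace[B^*HB]+\trace[BHB^*].
\]
Finally $B^T=-B$, so the transpose of $BHB^*$ is $B^*HB$, and the two traces are equal.\done

\subsection{Decrease of loopiness: proof of Theorem~\ref{thm:main}}

The matrix $F$ is real and antisymmetric, and $Z_{-\nu}^*=-Z_\nu$. Hence, by Eq.~\eqref{eq:adj},
\[
\trace[G_\nu F]=\tfrac12\trace[Z_\nu F]=-\tfrac12\langle Z_{-\nu},F\rangle=-\tfrac12\langle K,\cD_\nu^{-1}F\rangle .
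\]
Take imaginary parts, using $G_\nu=(M-i\nu)V_\nu$ and Eq.~\eqref{eq:imag}, and divide by $\nu$. Together with Lemmas~\ref{lem:rule} and \ref{lem:key}, this gives
\begin{equation}\label{eq:master}
-\trace[V_\nu F]=\tfrac12\langle K,\cL\cR_\nu F\rangle=\Lambda(\nu).
\end{equation}
By continuity this also holds at $\nu=0$.

Since $\theta_\nu=\im\trace\log(M+i\nu)$ and $\dot M=-F$,
\[
\dot\theta_\nu=-\im\trace[G_\nu F]=\nu\trace[V_\nu F]=-\nu\Lambda(\nu).
\]
The scalar identity $\zeta^{-1}=\frac2\pi\int_0^\infty(\zeta^2+\nu^2)^{-1}d\nu$ holds for $\re\zeta>0$. Substituting $M$ gives
\[
\dot\E_l=\trace[M^{-1}F]=\frac2\pi\int_0^\infty\trace[V_\nu F]\,d\nu=-\frac2\pi\int_0^\infty\Lambda(\nu)\,d\nu .
\]
For the weight penalty, Eq.~\eqref{eq:adj} with $X=Z_\omega$ gives $\langle K,\cR_\omega K\rangle=\|Z_\omega\|^2$. The derivative of $\frac12\trace[AA^T]$ is therefore
\begin{equation}\label{eq:weight}
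\langle A,F\rangle=\tfrac12\langle K,F\rangle=\frac12\int_0^\infty m(\omega)\|Z_\omega\|^2d\omega .
\end{equation}
This proves Eq.~\eqref{eq:rates}.

Now assume $K\ne0$, so that $Z_\omega$ and $B_{\nu\omega}$ never vanish. For an admissible window, $m$ is continuous, nonnegative and not identically zero on $(0,\infty)$. The quantity in Eq.~\eqref{eq:weight} is then positive, so $\dot\E<\dot\E_l$. It remains to show that $\Lambda(\nu)>0$. For later use we also show that
\[
\Lambda_\infty:=\trace[M^2F]=\lim_{\nu\to\infty}\nu^4\Lambda(\nu)
\]
is positive. The limit follows from Eq.~\eqref{eq:master}, since $V_\nu=\nu^{-2}I-\nu^{-4}M^2+O(\nu^{-6})$ and $\trace F=0$.

In case (a), $H$ is positive definite, so $\Lambda(\nu)>0$ by Eq.~\eqref{eq:Lambda}. Moreover $\nu^2B_{\nu\omega}\to-Z_\omega$ as $\nu\to\infty$. Fatou's lemma gives $\Lambda_\infty\ge\int_0^\infty m(\omega)\trace[Z_\omega^*HZ_\omega]\,d\omega>0$.

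In case (b), put $R=(M+1/\tau)^{-1}$. Then $F=RC_0-C_0R^T$, and $\cL C_0=I$ gives
\[
\cL F=R-R^T=RKR^T .
\]
Let $Y=RZ_\nu R^T\ne0$. By Eqs.~\eqref{eq:master} and \eqref{eq:adj},
\[
2\Lambda(\nu)=\langle K,\cD_{-\nu}^{-1}Y\rangle=\langle Z_\nu,Y\rangle=\langle R^{-1}Y(R^{-1})^T,Y\rangle .
\]
Write $R^{-1}=U-\frac12K$ with $U=H+1/\tau$, and let $U_\pm=U\pm\frac i2K$. The self-adjoint part of the map $Y\mapsto(U-\frac12K)Y(U+\frac12K)$ is
\[
Y\mapsto UYU-\tfrac14KYK=\tfrac12\left(U_+YU_++U_-YU_-\right).
\]
Hypothesis (b) says that the Hermitian matrix $U_-$ is positive definite. So is its complex conjugate $U_+$. Since $\Lambda(\nu)$ is real,
\[
\Lambda(\nu)=\tfrac14\left\|U_+^{1/2}YU_+^{1/2}\right\|^2+\tfrac14\left\|U_-^{1/2}YU_-^{1/2}\right\|^2>0 .
\]
As $\nu\to\infty$ we have $\nu^2Y\to-RKR^T\ne0$, so $\Lambda_\infty>0$ as well.\done

\subsection{Classification of loop measures: proof of Theorem~\ref{thm:class}}\label{app:class}

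Assume \eqref{eq:typ}, and set $h(u)=-\varphi'(1-\sqrt u)$ with the principal square root. If $\im u>0$, then $1-\sqrt u$ has negative imaginary part and real part below $1$. By \eqref{eq:typ} and reflection, $\im h(u)\ge0$. Thus $h$ has the representation \eqref{eq:pick}. The spectrum of $M$ lies in the right half-plane, so $\varphi'(A)=-h(M^2)$. Using $\trace F=0$ and Eq.~\eqref{eq:master},
\[
\dot\E_\varphi=-\trace[h(M^2)F]=-h_1\Lambda_\infty-\int_{[0,\infty)}\Lambda(\nu)\,d\sigma(\nu).
\]
This vanishes if $K=0$. If $K\ne0$ and (a) or (b) holds, it is negative unless $h_1=0$ and $\sigma=0$, in which case $\varphi$ is affine and $\dot\E_\varphi=0$.

For the converse, take $a,b>0$ and consider the dissipative network
\begin{equation}\label{eq:rot}
A=(1-a)I+bJ,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{equation}
Here $e^{-Mt}=e^{-at}(I\cos bt+J\sin bt)$ and $C_0=I/2a$. The flow keeps $a$ fixed and gives
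\begin{equation}\label{eq:bdot}
\dot b=\frac1a\int_0^\infty S(t)e^{-at}\sin bt\,dt .
\end{equation}
For an admissible window $\dot b>0$, because $2b\dot b=\langle A,F\rangle>0$ by Eq.~\eqref{eq:weight}. The eigenvalues of $A$ are $z=1-a+ib$ and $\bar z$, so $\dot\E_\varphi=-2\dot b\,\im\varphi'(z)$. If this is nonpositive for all $a,b>0$, then \eqref{eq:typ} holds.

These examples can be given a zero diagonal. The map $F$ respects direct sums and orthogonal changes of basis, and vanishes on symmetric matrices. Append to $A$ a block $cI_k$ with $c=-\trace[A]/k$, choosing $k$ so large that $c<1$. This preserves dissipativity and the values of $\dot\E_\varphi$ and $\dot\E$, and makes the trace zero. A real traceless matrix is orthogonally similar to one with zero diagonal: its quadratic form vanishes on some unit vector, and one continues by induction on the orthogonal complement.\done

\subsection{Networks in which loops grow: proof of Theorem~\ref{thm:sharp}}

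\emph{Part (i).} Choose $b>0$ with $\hat S(b)<0$. Then $S$ is integrable, and Eq.~\eqref{eq:bdot} gives $\dot b<0$ for small $a>0$. For the network \eqref{eq:rot},
\[
\E_l=-\log(a^2+b^2),\qquad \E=\E_l-(1-a)^2-b^2,
\]
so both increase. The diagonal is removed as in Appendix~\ref{app:class}.

\emph{Part (ii).} It suffices to find a stable example with nonnegative entries and zero diagonal. By continuity, adding a small positive constant to all off-diagonal entries preserves stability and the strict inequalities.

Let $q\ge2$, and let $N$ be the adjacency matrix of a directed chain of $q+1$ neurons, so that $N^{q+1}=0$. For $c,w>0$, add a shortcut from the first neuron to the last:
\[
A=wN+cw^qN^q .
\]
This matrix is nilpotent, hence stable, and $A^k=w^kN^k$ for $k\ge2$.

We use the motif expansion of \cite{RTB}, which here is a finite sum. Let $\gamma_k(t)=e^{-t}t^k/k!$ for $t>0$ and $\gamma_k(t)=0$ otherwise. Let $X_k$ and $Y_l$ be independent random variables with densities $\gamma_k$ and $\gamma_l$. Since $e^{-Mt}=\sum_k\gamma_k(t)A^k$ for $t>0$, Eqs.~\eqref{eq:C} and \eqref{eq:rule} give
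\[
F=\sum_{k,l\ge0}f_{kl}A^k(A^T)^l,\qquad
f_{kl}=\int S(t)\,\mathbb E\,\gamma_k(Y_l+t)\,dt=\mathbb E\,S(X_k-Y_l).
\]
Note that $f_{kk}=0$. Put $u_{kl}=\sum_{j=0}^kf_{jl}$ and $T_{kl}=\trace[A^k(A^T)^l]$. Then
\[
\dot\E_l=\trace\Big[\sum_{j\ge0}A^jF\Big]=\sum_{k,l\ge0}u_{kl}T_{kl},\qquad
\dot\E-\dot\E_l=\trace[AF]=\sum_{k\ge1,\,l\ge0}f_{k-1,l}T_{kl}.
\]
As $w\to\infty$, the ratio $T_{kl}/w^{2q}$ tends to $c^2$ for $(k,l)=(1,1)$, to $c$ for $(1,q)$ and $(q,1)$, to $1$ for $(q,q)$, and to $0$ otherwise. Hence $\dot\E_l/w^{2q}\to Q_1$ and $\dot\E/w^{2q}\to Q_1+Q_2$, where
\begin{align*}
Q_1&=c^2f_{01}+c\,(u_{q1}+u_{1q})+u_{qq},\\
Q_2&=c^2f_{01}+c\,(f_{q-1,1}+f_{0q})+f_{q-1,q}.
\end{align*}
We need $c$ and $q$ for which $Q_1>0$ and $Q_1+Q_2>0$.

Suppose that $S$ is integrable. The density of $X_k-Y_l$ is bounded by $\sup\gamma_{\max(k,l)}$, which tends to zero as $\max(k,l)\to\infty$. So $u_{1q}$, $f_{q-1,1}$, $f_{0q}$ and $f_{q-1,q}$ all tend to zero as $q\to\infty$. For $v>0$ we have $\sum_{j\le q}\gamma_j(v)=\Pr(X_q>v)$, and therefore
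\[
u_{ql}=\int S(t)\Pr(0<Y_l+t<X_q)\,dt .
\]
For $l=q$ the probability tends to $\frac12$ at each fixed $t$, by the symmetry of $X_q-Y_q$ and the same density bound. Dominated convergence gives $u_{qq}\to\frac12\int S=0$. For $l=1$ it gives
\[
u_{q1}\to\int S(t)\Pr(Y_1>-t)\,dt=\int_0^\infty S(t)\Pr(Y_1\le t)\,dt=:u>0 .
\]
Thus $Q_1\to c^2f_{01}+cu$ and $Q_1+Q_2\to2c^2f_{01}+cu$. Both limits are positive for small $c$. Fix such a $c$, then take $q$ large, and then $w$ large.

Suppose instead that $S=\sgn$. Then $|f_{kl}|\le1$, and
\[
f_{j1}=1-2\,\mathbb E\left[e^{-X_j}(1+X_j)\right]=1-(j+3)2^{-j-1}.
\]
In particular $f_{01}=-\frac12$ and $f_{q-1,1}\ge0$. Since $\sum_{j\ge0}(j+3)2^{-j-1}=4$, we have $u_{q1}\ge q-3$. Also $u_{1q}\ge-2$ and $u_{qq}\ge-q$. With $q=15$ and $c=5$,
\[
Q_1\ge-\tfrac{25}2+50-15=\tfrac{45}2,\qquad Q_2\ge-\tfrac{25}2-5-1=-\tfrac{37}2 .
\]
So $Q_1+Q_2\ge4$, and any sufficiently large $w$ gives an example with $16$ neurons.

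\emph{Part (iii).} Keep $S=\sgn$, and fix the nilpotent $16$-neuron example $A$ just constructed. For $0<\eta<1$ let $A_\eta=(1-\eta)I+\eta A$. This replaces $M$ by $\eta M$, $C(t)$ by $\eta^{-1}C(\eta t)$, and $F$ by $\eta^{-2}F$. Consequently
\[
\dot\E_l(A_\eta)=\eta^{-3}\dot\E_l(A),\qquad
\dot\E(A_\eta)=\eta^{-3}\dot\E_l(A)+\eta^{-1}\trace[AF(A)],
\]
and both are positive for small $\eta$. To remove the diagonal while keeping the weights nonnegative, set
\[
\tilde A=(1-\eta)\,I\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}
+\frac\eta2\,A\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
This $32\times32$ matrix is orthogonally similar to $A_\eta\oplus(\eta-1)I$. It therefore has the same $\dot\E_l$ and $\dot\E$ as $A_\eta$, and its spectral radius is $1-\eta$. The largest eigenvalue of its symmetric part is $1-\eta+\eta\lambda_{\max}(A_s)$, which is below $1+\varepsilon$ for small $\eta$. A small perturbation makes it strictly excitatory. For this fixed network, the update under $S_\tau$ converges to the update under $\sgn$ as $\tau\to\infty$, so the inequalities hold for all large $\tau$.\done

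\subsection{Long-term behavior: proof of Theorem~\ref{thm:long}}

The matrix $H$ is conserved. With $\delta=\lambda_{\min}(H)>0$, we have $\|e^{-Mt}\|_{\rm op}\le e^{-\delta t}$ and $\|C_0\|_{\rm op}\le1/2\delta$. Hence
\[
\|F\|_{\rm op}\le\delta^{-1}\int_0^\infty|S(t)|e^{-\delta t}\,dt .
\]
The vector field is smooth and bounded on the affine space of matrices with the given symmetric part, so the solution exists for all positive and negative times. By uniqueness it never reaches the fixed point $K=0$.

Since $K=\cD_\omega Z_\omega$, we have $\|Z_\omega\|\ge\|K\|(\|M\|_{\rm op}+\omega)^{-2}$. With $\dot K=2F$, Eq.~\eqref{eq:weight} gives
\begin{equation}\label{eq:growth}
\frac d{ds}\log\|K\|=\frac{2\langle K,F\rangle}{\|K\|^2}\ge\kappa(\|M\|_{\rm op}).
\end{equation}

For (i), $\|K\|$ is increasing. If it were bounded, then $\|M\|_{\rm op}$ would be bounded and Eq.~\eqref{eq:growth} would force exponential growth. So $\|K\|\to\infty$. Let $\pm ib_j$ be the nonzero eigenvalues of the antisymmetric matrix $\frac12H^{-1/2}KH^{-1/2}$. Then $\sum_jb_j^2\to\infty$, and $\det M=\det H\prod_j(1+b_j^2)\to\infty$. Thus $\E\le\E_l\to-\infty$. Both decrease strictly by Theorem~\ref{thm:main}.

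For (ii), as long as $A$ is nonnegative we have $0\le A\le2A_s$ and $|K|\le2A_s$ entrywise. The Perron--Frobenius theorem gives $\|A\|_{\rm op}\le2\lambda_{\max}(A_s)<2$, so $\|M\|_{\rm op}<3$. Integrating Eq.~\eqref{eq:growth},
\[
e^{\kappa(3)T}\|K(0)\|\le\|K(T)\|\le2\|A_s\|,
\]
which is the stated bound.

For (iii), reversing the window reverses the direction of learning time. Then $\|K\|$ decreases, so $\|M\|_{\rm op}\le r$ throughout, and Eq.~\eqref{eq:growth} gives $\|K(s)\|\le e^{-\kappa(r)s}\|K(0)\|$. This is the claimed estimate, since $A-A_s=K/2$. The statement about $\E_\varphi$ follows from Theorem~\ref{thm:class} and continuity.\done

\begin{thebibliography}{99}

\bibitem{MARKRAM} H. Markram, J. L\"ubke, M. Frotscher, and B. Sakmann. Regulation of synaptic efficacy by coincidence of postsynaptic APs and EPSPs. \emph{Science} 275:213--215, 1997.

\bibitem{ABBOTT} L. F. Abbott and S. B. Nelson. Synaptic plasticity: taming the beast. \emph{Nature Neuroscience} 3:1178--1183, 2000.

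\bibitem{KC} J. Kozloski and G. A. Cecchi. A theory of loop formation and elimination by spike timing-dependent plasticity. arXiv:0810.0029; journal version in \emph{Frontiers in Neural Circuits} 4:7, 2010. Our comments and equation numbers refer to the arXiv text.

\bibitem{GILSON} M. Gilson, A. N. Burkitt, D. B. Grayden, D. A. Thomas, and J. L. van Hemmen. Emergence of network structure due to spike-timing-dependent plasticity in recurrent neuronal networks IV. \emph{Biological Cybernetics} 101:427--444, 2009.

\bibitem{BABADI} B. Babadi and L. F. Abbott. Pairwise analysis can account for network structures arising from spike-timing dependent plasticity. \emph{PLoS Computational Biology} 9:e1002906, 2013.

\bibitem{OCKER} G. K. Ocker, A. Litwin-Kumar, and B. Doiron. Self-organization of microcircuits in networks of spiking neurons with plastic synapses. \emph{PLoS Computational Biology} 11:e1004458, 2015. arXiv:1411.3956.

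\bibitem{RTB} N. Ravid Tannenbaum and Y. Burak. Shaping neural circuits by high order synaptic interactions. \emph{PLoS Computational Biology} 12:e1005056, 2016. arXiv:1605.03005.

\bibitem{ROG} W. Rogosinski. \"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen. \emph{Mathematische Zeitschrift} 35:93--121, 1932.

\bibitem{HJ} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}, Section 7.8. Cambridge University Press, 1985.

\bibitem{BHATIA} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{GEMAN} S. Geman. The spectral radius of large random matrices. \emph{Annals of Probability} 14:1318--1328, 1986.

\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\end{thebibliography}

\end{document}
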